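# Limitations of Adversarial Robustness: A No Free Lunch Theorem for Every Symmetric Convex Threat Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong "No Free Lunch" Theorem of Dohmatob (2019) says that if a class satisfies Talagrand's $W_2$ transportation-cost inequality, then any imperfect classifier is fooled by an attacker who may search a whole geodesic ball of small radius. We show that, under the same inequality and with essentially the same radius and success rate, a far weaker attacker suffices. The perturbation can also be confined to a rescaled, randomly oriented copy of any symmetric convex set, even one whose Gaussian measure is exponentially small in the effective dimension of the data. This condition is optimal up to constants for every such set.

As a corollary, we determine the worst-case $\ell_q$ robustness radius in a generic basis, up to absolute constants, for all $2\le q\le\infty$. For data of effective dimension proportional to the number $p$ of features, the $\ell_\infty$ radius has order $p^{-1/2}$, with no logarithmic factor in $p$. The classifier is only assumed to be measurable.

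## 1. Introduction

Impossibility results for adversarial robustness usually have three steps:

- The classifier errs on a set $B$ of small but positive probability.
- By concentration of measure, most data points are close to $B$.
- The attacker moves each point to the nearest point of $B$.

This controls the length of the perturbation and says nothing about its shape. Many threat models constrain the shape: an $\ell_\infty$ attacker must spread the perturbation over all the features. In this manuscript we show that concentration supplies so many nearby errors that the attacker can choose the shape too.

### 1.1. A toy example

Let a class have distribution $\mathcal N(0,\sigma^2I_p)$, and let the classifier err on the half-space $B=\{x:x^1\ge\sigma t\}$. For every $q\in[1,\infty]$, the accuracy under $\ell_q$ attacks of size $r$ is $\Phi(t-r/\sigma)$, where $\Phi$ is the standard normal distribution function. The dimension plays no role.

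Corollary 1 of Dohmatob (2019) asserts a critical radius proportional to $p^{1/q-1/2}$. The example shows that this cannot hold as stated for $q>2$; the norm comparison in its proof gives the opposite inclusion of neighborhoods. The geodesic theorem of that paper is unaffected.

Now measure perturbations in a random orthonormal basis. Take a point at Euclidean distance $\epsilon$ from $B$. Moving it to the nearest error changes some coordinate by about $\epsilon\sqrt{2\log p/p}$. Moving it along the sign vector of the normal changes each coordinate by only about $\epsilon\sqrt{\pi/(2p)}$.

So the rate $p^{-1/2}$ returns in a generic basis, but the nearest error does not attain it. The better attack used linearity. A general error set has no normal vector, and it may even be discrete.

### 1.2. Highlight of the contributions

Suppose that class $k$ satisfies the transportation-cost inequality $\mathrm T_2(\sigma_k^2)$, and put
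$$\epsilon(h|k):=\sigma_k\sqrt{2\log(1/\operatorname{err}(h|k))}.$$
Theorem 2 of Dohmatob (2019) bounds the accuracy under geodesic attacks of size $\epsilon\ge\epsilon(h|k)$:
$$\operatorname{acc}_\epsilon(h|k)\le \exp\Big(-\frac{(\epsilon-\epsilon(h|k))^2}{2\sigma_k^2}\Big).\tag{1}$$
Gaussian half-spaces show that neither the leading order of this radius nor the Gaussian rate can be improved. We strengthen the theorem by restricting the attacker. The relevant parameter is the *effective dimension*
$$p_k:=\operatorname{tr}\operatorname{Cov}(X\mid Y=k)/\sigma_k^2\le p .$$

For geodesic attacks:

- Up to constant factors in $\operatorname{err}(h|k)$ and in front of the exponential, the points counted as vulnerable by (1) remain vulnerable to a much weaker attacker. The perturbation can be required to lie in a random rotation of $(9\epsilon/\sqrt p)K$, where $K$ is any symmetric convex set of Gaussian measure at least $e^{-\kappa}$. This fails with probability at most $e^{-\kappa}$ over the rotation (Theorem 2).
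- At the cost of a constant factor in the radius, $\kappa$ can be taken proportional to $p_k$. This order is optimal for every $K$ (Theorem 3).

For $\ell_q$ attacks in a generic basis:

- The critical radius and the average distance to the error set are at most a constant times
$$\sigma_k\,p^{1/q-1/2}\sqrt{\min\{q,\log(ep/p_k)\}\,\log(e/\operatorname{err}(h|k))}$$
(Corollary 1). For $q\ge2$, the dependence on all the parameters is optimal (Theorem 3).

These results concern perturbations shorter than a constant fraction of $\sigma_k\sqrt{p_k}$, the root-mean-square radius of the class. Section 2.4 shows that some such restriction is necessary.

### 1.3. Notation and terminology

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\operatorname{dist}$ for Euclidean distance. The standard Gaussian measure on $\mathbb R^p$ is $\gamma$, and $g$ has law $\gamma$. The matrix $U$ is uniform (Haar) on the orthogonal group. Convex sets are closed, and *symmetric* means $K=-K$. The letters $c,C$ denote positive absolute constants that may change from line to line.

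The feature space is a set $\mathcal X\subseteq\mathbb R^p$ with a complete separable metric satisfying $d_{\mathcal X}(x,x')\ge|x-x'|$. This covers flat space and the geodesic distance on a data manifold. A classifier $h$ is a measurable map from $\mathcal X$ to labels. For a label $k$ with conditional distribution $P_{X|k}$, set
$$B(h,k):=\{x:h(x)\ne k\},\qquad \operatorname{err}(h|k):=P_{X|k}(B(h,k)).$$
We assume throughout that $0<\operatorname{err}(h|k)<1$.

**Threat models.** For a Borel set $T\subseteq\mathbb R^p$, define
$$\operatorname{acc}_{\epsilon,T}(h|k):=P_{X|k}\big(h(x')=k\text{ whenever }d_{\mathcal X}(X,x')\le\epsilon\text{ and }x'-X\in T\big).$$
The choice $T=\mathbb R^p$ gives the accuracy in (1). Shrinking $T$ weakens the attacker.

For the $\ell_q$ threat model in the basis $U$, put $Z(x,U):=\inf_{x'\in B(h,k)}\|U(x'-x)\|_q$ and
$$\operatorname{acc}^{q,U}_r(h|k):=P_{X|k}(Z(X,U)>r),\qquad d^{q,U}(h|k):=\mathbb E_{X|k}Z(X,U).$$
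Projections of Borel sets are universally measurable, so these quantities are well defined.

### 1.4. Organization of the manuscript

Section 2 states the theorems, shows in what sense they are optimal, and gives examples. Section 3 discusses related works and Section 4 concludes. The proofs are in Appendix A.

## 2. The theorems

### 2.1. Terminology and background

**Definition 1.** A probability measure $\mu$ with finite second moment satisfies $\mathrm T_2(\sigma^2)$ if $W_2(\nu,\mu)^2\le2\sigma^2\operatorname{kl}(\nu\|\mu)$ for every probability measure $\nu$.

This property passes to images under $1$-Lipschitz maps. For $1$-Lipschitz $f$ and $t\ge0$, it implies (Bobkov & Götze, 1999)
$$\mu(f\ge\mathbb Ef+t)\le e^{-t^2/2\sigma^2},\qquad \operatorname{Var}f\le\sigma^2.\tag{2}$$
Taking $\nu=\mu(\cdot\mid B)$ in the definition gives
$$\mathbb E\,d_{\mathcal X}(X,B)^2\le2\sigma^2\log(1/\mu(B)).\tag{3}$$
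Together, (2) and (3) give Marton's blowup inequality, and hence (1). The measure $\gamma$ satisfies $\mathrm T_2(1)$ (Talagrand, 1996).

**Definition 2.** The *Gaussian width* of $S\subseteq\mathbb R^p$ is $w(S):=\mathbb E\sup_{s\in S}\langle g,s\rangle$.

We use four classical results.

- **Sudakov's inequality** (see Ledoux & Talagrand, 1991). A set of $n$ points at mutual distances at least $r$ has width at least $cr\sqrt{\log n}$.
- **Reverse hypercontractivity** (Borell, 1982). Let $y,z$ be standard Gaussian vectors that are jointly Gaussian with cross-covariance $\rho I$, $\rho\ge0$. If $s,t\in(0,1]$ and $(1-s)(1-t)\ge\rho^2$, then $\mathbb P(y\in A,z\in A')\ge\gamma(A)^{1/s}\gamma(A')^{1/t}$.
- **Caffarelli's contraction theorem** (2000). The optimal transport map from $\gamma$ to $\gamma$ conditioned on a convex set of positive measure is the gradient of a convex function and is $1$-Lipschitz.
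- **Gordon's inequality** (1985). For a $p\times m$ standard Gaussian matrix $G$ and a set $T$ of unit vectors, $\mathbb E\min_{|v|=1}\sup_{\theta\in T}\langle\theta,Gv\rangle\ge w(T)-\sqrt m$.

### 2.2. Two geometric tools

For $u\ge0$, define
$$\epsilon_u:=\sigma_k\sqrt{2\log(1/\operatorname{err}(h|k))+2u},$$
so that $\epsilon_0=\epsilon(h|k)$. The normalized set of successful attacks on $x$ is
$$S_x:=\{(x'-x)/\epsilon:\ x'\in B(h,k),\ d_{\mathcal X}(x,x')\le\epsilon\}\subseteq\mathbb B .$$
Marton's inequality says that $S_x$ is usually nonempty. Our first tool says that it is usually wide.

**Lemma 1 (Wide blowup).** *Suppose that $P_{X|k}$ satisfies $\mathrm T_2(\sigma_k^2)$, that $u\ge C$, and that $\epsilon_u\le\epsilon\le c\sigma_k\sqrt{p_k}$. Outside a set of $x$ of probability at most $5e^{-(\epsilon-\epsilon_u)^2/2\sigma_k^2}$, the set $S_x$ is nonempty and*
$$w(S_x)\ge c\,\sigma_k\sqrt{u\,p_k}/\epsilon .$$

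The second tool is the main technical step. It assumes neither convexity nor symmetry of $S$.

**Theorem 1 (Wide sets hit small convex sets).** *There is an absolute constant $C_0$ with the following property. Let $\kappa\ge1$, let $K\subseteq\mathbb R^p$ be symmetric and convex with $\gamma(K)\ge e^{-\kappa}$, and let $S\subseteq\mathbb B$ satisfy $w(S)\ge C_0\sqrt\kappa$. Then, with probability at least $1-e^{-\kappa}$, some $s\in S$ satisfies $\sqrt p\,Us\in9K$.*

*Proof.* We write $U$ as a product of independent rotations by geometrically decreasing angles. Each new rotation is used to cancel most of the remaining violation of the constraint, at the cost of discarding some candidates $s$. See Appendix A.2. ∎

### 2.3. The "No Free Lunch" Theorem for constrained attackers

**Theorem 2 (Curved space).** *There are absolute constants $c,C$ with the following property. Suppose that $P_{X|k}$ satisfies $\mathrm T_2(\sigma_k^2)$, and let $h$ be any classifier with $\operatorname{err}(h|k)>0$. Let*
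$$u\ge C,\qquad \epsilon_u\le\epsilon\le c\sigma_k\sqrt{p_k},\qquad \kappa:=c\,p_k\,u\sigma_k^2/\epsilon^2 .$$
*Let $K$ be any symmetric convex set with $\gamma(K)\ge e^{-\kappa}$, and put $T_U:=(9\epsilon/\sqrt p)\,U^{\top}K$. Then*
$$\mathbb E_U\operatorname{acc}_{\epsilon,T_U}(h|k)\le5\exp\Big(-\frac{(\epsilon-\epsilon_u)^2}{2\sigma_k^2}\Big)+e^{-\kappa}.\tag{4}$$
*More precisely, the first term bounds the probability of an exceptional set of inputs that does not depend on $K$. Every other input can be attacked with probability at least $1-e^{-\kappa}$ over $U$.*

*Proof.* Take $c\le1$ small enough that Lemma 1 applies and gives $w(S_x)\ge C_0\sqrt\kappa$ outside its exceptional set. Since $\kappa\ge u/c\ge1$, Theorem 1 applies to each such $S_x$. Finally, $\sqrt p\,U(x'-x)/\epsilon\in9K$ means exactly that $x'-x\in T_U$. ∎

**Corollary 1 ($\ell_q$ threat models).** *Let $1\le q\le\infty$ and*
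$$\Lambda_q:=p^{1/q-1/2}\sqrt{\min\{q,\log(ep/p_k)\}} .$$
*Suppose that $P_{X|k}$ satisfies $\mathrm T_2(\sigma_k^2)$ and that $\operatorname{err}(h|k)\ge e^{-cp_k}$.*

***(A) Adversarial accuracy.*** *If $r\ge C\sigma_k\Lambda_q\sqrt{\log(e/\operatorname{err}(h|k))}$, then*
$$\mathbb E_U\operatorname{acc}^{q,U}_r(h|k)\le\exp\Big(-\frac{c\,r^2}{\sigma_k^2\Lambda_q^2}\Big)+Ce^{-cp_k}.$$

***(B) Average distance to the error set.***
$$\mathbb E_U\,d^{q,U}(h|k)\le C\sigma_k\Lambda_q\sqrt{\log(e/\operatorname{err}(h|k))}.$$

*Proof.* Take $K$ to be an $\ell_q$ ball. See Appendix A.3. ∎

### 2.4. Making sense of the theorems

The parameter $u$ is the price of choosing the shape of the perturbation. For constant $u$, the first term of (4) is five times the bound (1), with the error rate divided by a constant. In particular, $\epsilon_u-\epsilon(h|k)\to0$ as the error rate tends to zero.

For $u=\epsilon^2/(16\sigma_k^2)$ and $\epsilon\ge4\epsilon(h|k)$, we have $\epsilon_u\le\epsilon/2$, and $\kappa$ is proportional to $p_k$. The next theorem shows that one cannot do better.

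**Theorem 3 (Optimality).**

***(A) The $\ell_q$ radius.*** *Let $1\le m\le p$ be an integer, $\sigma_k>0$, $0<a<1$ and $2\le q\le\infty$. There are a $\mathrm T_2(\sigma_k^2)$ distribution on $\mathbb R^p$ with $p_k=m$ and a classifier with $\operatorname{err}(h|k)=a$ such that, with probability at least $0.9$ over $U$,*
$$\operatorname{acc}^{q,U}_r(h|k)\ge\Phi\Big(\Phi^{-1}(1-a)-\frac{Cr}{\sigma_k\Lambda_q}\Big)\quad\text{for all }r\ge0 .$$

***(B) The size of $K$.*** *Let $m<p$ be an integer and let $1\le R\le\sqrt m/2$. There are a $\mathrm T_2(C)$ distribution on $\mathbb R^p$ with $cm\le p_k\le Cm$ and a classifier with $\operatorname{err}(h|k)=\Phi(-R)$ such that, for every $A\ge1$ and every symmetric convex $K$,*
$$\mathbb E_U\operatorname{acc}_{AR,\ (R/4\sqrt p)U^\top K}(h|k)\ge\Phi(R/2)-2(1+2A)^m\gamma(K).$$

*Proof.* See Appendix A.4. ∎

In (B), $\epsilon(h|k)$ has order $R$. So at a large constant multiple of the critical radius, a set with $\gamma(K)\ge e^{-cp_k}$ suffices against every distribution and classifier. A set with $\gamma(K)\le e^{-Cp_k}$, rescaled by a smaller constant, does not. In this sense Gaussian measure characterizes the symmetric convex threat models that are unavoidably dangerous.

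The toy example shows that the rotation cannot be dropped. Neither can the lower bound on the error rate. Push $\gamma$ forward by the $1$-Lipschitz map $x\mapsto(1-\sqrt p/(2|x|))_+\,x$, and let $h$ err only at the origin. Then $p_k\ge cp$ and $\operatorname{err}(h|k)\ge e^{-Cp}$. The only attack on $x$ is $-x$, whose sup norm in a generic basis has order $\sqrt{\log p}$. The formula in Corollary 1 would give a constant.

### 2.5. Some consequences

**Standard data models.** The effective dimension is easy to compute.

- A Gaussian with covariance $\Sigma$ has $p_k=\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}$.
- The uniform measure on a sphere of radius $R$ in $\mathbb R^p$, $p\ge3$, has $\sigma_k^2=R^2/(p-2)$ and $p_k=p-2$.
- The uniform measure on $[0,1]^p$ has $\sigma_k^2=1/(2\pi)$ and $p_k=\pi p/6$.

For spheres, cubes and well-conditioned Gaussians, the generic $\ell_\infty$ radius is therefore $O\big(\sigma_k\sqrt{\log(e/\operatorname{err}(h|k))/p}\big)$.

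**Attacks in the original basis.** Suppose that the pair formed by the distribution and the trained classifier is random, with a rotation-invariant law. The bounds then hold with $U=I$, in expectation conditionally on $\sigma_k$, $p_k$ and the error rate. An example is the concentric spheres problem of Gilmer et al. (2018), learned by gradient descent on a fully connected network whose first layer is initialized with i.i.d. centered Gaussians.

**Attacks that evade random measurements.** For $0<\tau\le1$, the set $K=\{x:|x^i|\le\tau\text{ for }i\le j\}$ has measure at least $(\tau/3)^j$. If $j\log(3/\tau)\le\kappa$, the attacker can fool $h$ while changing each of $j$ known random orthonormal measurements by at most $9\tau\epsilon/\sqrt p$. For bounded $j$, this allows $\tau$ to be exponentially small in $\kappa$.

## 3. Related works

**Impossibility from concentration.** The closest work is Dohmatob (2019). Related bounds are due to Gilmer et al. (2018), Fawzi et al. (2018), Mahloujifar et al. (2019) and Shafahi et al. (2019). They control the distance to the nearest error. Prescott et al. (2021) showed that axis-aligned half-spaces are extremal for spherical Gaussians when $q\ge2$, which is the obstruction in our toy example. Rotating the nearest-point attack gives the $\ell_\infty$ factor $\sqrt{\log p/p}$. Corollary 1 replaces it with the optimal $\sqrt{\log(ep/p_k)/p}$.

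**Structured classifiers.** The sign attack is due to Goodfellow et al. (2015). Ranade & Sahai (2026, Appendix C) use randomly rotated $\ell_\infty$ attacks on linear predictors. Fawzi et al. (2016) confine attacks to random subspaces, assuming a decision boundary of small curvature. Our theorems need no such structure.

**Transport and algorithms.** Bhagoji et al. (2019) express the optimal binary adversarial risk as a transport cost between the classes. Beigi et al. (2025) make Gaussian concentration algorithmic in the Euclidean norm. These are complementary questions; our attacks are existence statements.

**Convex geometry.** The factor $\sqrt{\log(ep/m)}$ is familiar from the work of Kashin (1977) and Garnaev & Gluskin (1984). Exponentially small measure also appears as a threshold for random sections (Klartag & Vershynin, 2007) and for partial colorings (Giannopoulos, 1997). Those results concern subspaces or sign vectors, whereas the set $S$ in Theorem 1 is arbitrary.

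Our iteration is inspired by the truncate-and-correct scheme of Lyubarskii & Vershynin (2010). Its covering step is Talagrand's proof of the dual Sudakov inequality (see Ledoux & Talagrand, 1991). For finer results on Gaussian small-ball probabilities than our auxiliary Lemma 2, see Mourtada (2026).

## 4. Concluding remarks

Under a transportation-cost inequality, the adversarial examples near a typical input form a set of large Gaussian width. Convex restrictions on the attacker therefore offer little protection, unless they are aligned with the problem or have Gaussian measure exponentially small in the effective dimension.

**Future directions.**

- Find the sharp constants in Corollary 1.
- Replace the Haar rotation by a structured one, such as a randomized Fourier basis.
- Decide when the constrained attacks can be computed efficiently.

## Appendix A. Proofs

We abbreviate $\mu=P_{X|k}$, $B=B(h,k)$ and $a=\mu(B)$. In A.1 and A.3 we rescale so that $\sigma_k=1$.

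### A.1. Proof of Lemma 1

The hypotheses give $2\log(1/a)+2u\le\epsilon^2\le c^2p_k$, so $p_k$ is large. Let $\bar x$ be the mean of $\mu$. For every $y\in\mathbb R^p$, the variance bound in (2) gives $(\mathbb E|X-y|)^2\ge\mathbb E|X-y|^2-1\ge p_k-1$. Also $\mathbb E|X-\bar x|\le\sqrt{p_k}$. Hence, by (2) and $p_k\ge4$,
$$\mu\big(|X-y|\le\tfrac12\sqrt{p_k}\big)\le e^{-p_k/16},\qquad \mu\big(|X-\bar x|>2\sqrt{p_k}\big)\le e^{-p_k/2}.\tag{5}$$

*The error set extends far in many directions.* Draw $n=\lfloor e^u/4\rfloor$ independent points $Y_i$ from $\mu(\cdot\mid B)$. By (5), they are $\frac12\sqrt{p_k}$-separated and lie within $2\sqrt{p_k}$ of $\bar x$, except with probability at most
$$2n^2a^{-1}e^{-p_k/16}\le2e^{(c^2-1/16)p_k}\le1/8 .$$

For such a sample, Sudakov's inequality gives $\mathbb E_g\max_i\langle g,Y_i-\bar x\rangle\ge2H$, where $H:=c_1\sqrt{up_k}$ and $c_1$ is absolute. The maximum is $2\sqrt{p_k}$-Lipschitz in $g$, so it falls below $H$ with probability at most $e^{-c_1^2u/8}\le1/8$. Thus, with probability at least $3/4$, some $Y_i$ lies in
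$$B_g:=\{y\in B:\langle g,y-\bar x\rangle\ge H\}.$$

Call $g$ *good* if $\mu(B_g)\ge ae^{-u}$. If $g$ is not good, the conditional probability that some $Y_i$ lies in $B_g$ is at most $ne^{-u}\le1/4$. So $g$ is good with probability at least $1/2$.

*Most points see this extent nearby.* Put $\delta=e^{-(\epsilon-\epsilon_u)^2/2}$. For good $g$, (2) and (3) give $\mu(d_{\mathcal X}(X,B_g)\ge\epsilon)\le\delta$. By Fubini's theorem and Markov's inequality, the points $x$ with
$$\mathbb P_g\big(g\text{ is good and }d_{\mathcal X}(x,B_g)\ge\epsilon\big)>1/4$$
have measure at most $4\delta$. Discard them. Discard also the points with $|x-\bar x|>2\sqrt{p_k}$, which have measure at most $e^{-p_k/2}\le\delta$.

For a remaining $x$, we have $d_{\mathcal X}(x,B_g)<\epsilon$ with probability at least $1/4$. Moreover $\langle g,x-\bar x\rangle\ge H/2$ has probability at most $e^{-c_1^2u/32}\le1/8$. Therefore
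$$\mathbb P_g\Big(\sup_{s\in S_x}\langle g,s\rangle\ge\frac H{2\epsilon}\Big)\ge\frac18 .$$
The supremum is $1$-Lipschitz in $g$, so (2) gives $w(S_x)\ge H/(2\epsilon)-3$. Since $H/\epsilon\ge c_1\sqrt u/c\ge12$, we conclude that $w(S_x)\ge H/(4\epsilon)$. ∎

### A.2. Proof of Theorem 1

The first lemma will bound the total cost of all the corrections.

**Lemma 2.** *Let $K$ be symmetric and convex with $\gamma(K)\ge e^{-\kappa}$. Put $D_j:=\mathbb E\operatorname{dist}(g,2^jK)$. Then $\sum_{j\ge0}D_j^2\le4\kappa$.*

*Proof.* By (3), $D_0^2\le2\kappa$. Let $F$ be the optimal map from $\gamma$ to $\gamma(\cdot\mid rK)$. It is odd by uniqueness, so $F(0)=0$. By Caffarelli's theorem it is a $1$-Lipschitz gradient of a convex function. Such maps are co-coercive, so $\langle g,F(g)\rangle\ge|F(g)|^2$. Hence
$$\mathbb E\operatorname{dist}(g,rK)^2\le\mathbb E|g-F(g)|^2\le p-\mathbb E|F(g)|^2=r\frac{d}{dr}\log\gamma(rK).$$
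The last identity comes from differentiating $\gamma(rK)=(2\pi)^{-p/2}r^p\int_Ke^{-r^2|x|^2/2}dx$.

Integrate against $dr/r$ over $[2^{j-1},2^j]$ and sum over $j\ge1$. This gives $\log2\cdot\sum_{j\ge1}D_j^2\le\kappa$. ∎

We also need an estimate on spheres. Let $Q$ be symmetric and convex, and let $D=\mathbb E\operatorname{dist}(g,Q)$. Let $\Theta$ be uniform on a centered sphere of radius at most $\sqrt p$ in a subspace of codimension at most $3$, where $p\ge4$. Then
$$\mathbb P\big(\operatorname{dist}(\Theta,Q)>D+C\sqrt b\big)\le e^{-b}\qquad(b\ge1).\tag{6}$$
Indeed, shrinking a vector does not increase its distance to $Q$. So we may take $\Theta=\sqrt p\,Pg/|Pg|$, with $P$ the orthogonal projection onto the subspace. Then
$$\operatorname{dist}(\Theta,Q)\le\operatorname{dist}(g,Q)+|g-Pg|+\big||Pg|-\sqrt p\big| .$$
The right side is $3$-Lipschitz in $g$ and has mean at most $D+C$, so (2) applies.

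Assume for now that $p\ge4$ is even. A *random complex structure* $J$ is a Haar conjugate of a fixed matrix that is both orthogonal and skew-symmetric. For a fixed unit vector $e$, the vector $Je$ is uniform on the unit sphere of $e^\perp$. Let $\zeta\sim\mathcal N(0,1)$, and let $\chi$ be the length of a standard Gaussian vector in $\mathbb R^{p-1}$, with $J,\zeta,\chi$ independent. Then
$$z:=\zeta e+\chi Je\tag{7}$$
has law $\gamma$.

**Lemma 3 (One correction).** *There is an absolute constant $C_1\ge1$ with the following property. Fix $Q$, $D$ and $e$ as above. Fix a set $\Omega$ with $\gamma(\Omega)=\exp(-\ell)$, a measurable map $x:\Omega\to\mathbb B$, and $\rho\in[0,1/2]$. Put $\bar\rho=\sqrt{1-\rho^2}$.*

*There are an integer $\xi\ge1$ and a set $\Omega'$, both determined by $(J,z)$, such that $\mathbb P(\xi>n)\le3\exp(-n)$ for all integers $n\ge1$. Moreover, with $b=\rho^2\ell+\xi$:*

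1. *$\gamma(\Omega')\ge\exp(-\ell-5b)$.*
2. *For each $g\in\Omega'$, the point $y=\rho z+\bar\rho g$ lies in $\Omega$. With $x=x(y)$ and $z'=\bar\rho z-\rho g$,*
$$|\langle z',x\rangle|\le C_1\sqrt b,\qquad \operatorname{dist}\big(\sqrt p\,Jx+\langle z,x\rangle e,\ 2Q\big)\le2D+C_1\sqrt b .$$

*Proof.* Fix an integer $n\ge1$ and put $b=\rho^2\ell+n$. We describe three events for $(J,z)$. Each has probability at least $1-\exp(-n)$, and together they imply the conclusions with this $b$. We then let $\xi$ be the least $n$ for which all three occur.

Let $g\sim\gamma$ be independent of $(J,z)$. Then $y$ and $z'$ are independent standard Gaussian vectors.

*First event.* Put $\Omega_z=\{g:\rho z+\bar\rho g\in\Omega\}$. We require $\gamma(\Omega_z)\ge\exp(-\ell-4b)$. Let $A$ be the set of $z$ for which this fails, and suppose $\gamma(A)>\exp(-n)$. Reverse hypercontractivity with $s=1-2\rho^2$ and $t=1/2$ gives
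$$\exp(-\ell-4b)\ge\mathbb P(y\in\Omega,z\in A)\ge\exp\big(-(1+4\rho^2)\ell-2n\big),$$
a contradiction.

*Second event.* Put $f=Je$. For $y\in\Omega$, let $x^\perp$ be the projection of $x=x(y)$ onto $\{e,f\}^\perp$.

Given $(z,g)$, the vectors $f$ and $x^\perp$ are fixed. The conditional law of $J$ is invariant under conjugation by orthogonal maps fixing $e$ and $f$. So $Jx^\perp$ is uniform on the sphere of radius $|x^\perp|$ in $\{e,f,x^\perp\}^\perp$. Given $y$ instead, $\langle z',x\rangle$ is a centered Gaussian of variance at most $1$.

Call $g$ *bad* if $y\in\Omega$ and
$$|\langle z',x\rangle|>C\sqrt b\quad\text{or}\quad\operatorname{dist}(\sqrt p\,Jx^\perp,Q)>D+C\sqrt b .$$
By (6) and the Gaussian tail bound, for large $C$ this has joint probability at most $\exp(-\ell-6b)$. We require that the bad $g$ have measure at most $\exp(-\ell-5b)$. By Markov's inequality, this fails with probability at most $\exp(-b)\le\exp(-n)$.

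*Third event.* We require $|z-\sqrt pf|\le C\sqrt n$ and $\operatorname{dist}(z,Q)\le D+C\sqrt n$. The probability bound follows from (7) and (2).

On these events, let $\Omega'$ be $\Omega_z$ with its bad points removed. Since $b\ge1$,
$$\gamma(\Omega')\ge\exp(-\ell-4b)-\exp(-\ell-5b)\ge\exp(-\ell-5b).$$
Since $Jf=-e$,
$$\sqrt p\,Jx+\langle z,x\rangle e=\langle z-\sqrt pf,x\rangle e+\langle x,e\rangle\sqrt pf+\sqrt p\,Jx^\perp .$$
The first term has length at most $C\sqrt b$. Each of the other two lies within $D+C\sqrt b$ of $Q$. ∎

**Proof of Theorem 1 for even $p$, with $6K$ in place of $9K$.** By increasing $C_0$, we may assume that $S$ is finite and that $\kappa$ is an integer larger than a suitable absolute constant. Put $w=w(S)$ and $\eta=1/(32C_1)$. We may assume $w\ge3/\eta$. Since $w\le\sqrt p$, this also gives $p\ge4$.

*Step 1: the rotation.* Let $V_0$ be Haar, and let $J_1,J_2,\dots$ be random complex structures, all independent. Put $\lambda_0=1$ and
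$$\lambda_j^2=\lambda_{j-1}^2+16^{-j},\qquad R_j=\frac{\lambda_{j-1}I+4^{-j}J_j}{\lambda_j},\qquad V_j=R_jV_{j-1}.$$
Each $R_j$ is orthogonal and independent of $V_{j-1}$. So $U:=V_\kappa$ is Haar.

We reveal the rotations in order. At stage $j$ we construct a set $\Omega_j\subseteq\mathbb R^p$, a map $x_j:\Omega_j\to V_jS$, and numbers $L_j,v_j$ such that, for all $y\in\Omega_j$,
$$\gamma(\Omega_j)\ge\exp(-L_j),\tag{8}$$
$$|\langle y,x_j(y)\rangle-w|\le3+L_j/w,\tag{9}$$
$$\lambda_j\sqrt p\,x_j(y)\in(5-4\cdot2^{-j})K+4^{-j}v_j\mathbb B .\tag{10}$$

*Step 2: initialization.* Let $s(y)$ maximize $\langle y,s\rangle$ over $S$, with ties broken in a fixed order. By (2), $|\langle y,s(y)\rangle-w|\le3$ outside a set of measure $0.03$.

Put $v_0=D_0+C\sqrt{2\kappa}$. By (6) and Markov's inequality, with probability at least $1-2\exp(-2\kappa)$ over $V_0$, the bound $\operatorname{dist}(\sqrt p\,V_0s(y),K)\le v_0$ holds on a set of $y$ of measure at least $1/2$.

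Let $\Omega_0$ consist of the points $V_0y$ for which both bounds hold, and put $x_0(V_0y)=V_0s(y)$. Then (8)–(10) hold with $L_0=1$.

*Step 3: finding a common violation.* Suppose that stage $j<\kappa$ is complete. We stop unless
$$L_j+8v_j^2+1\le\eta^2w^2.\tag{11}$$
Put $Q=2^{j+1}K$, $D=D_{j+1}$ and $Q'=Q+2D\mathbb B$. Markov's inequality gives $\gamma(Q')\ge1/2$.

By (10), $\lambda_j\sqrt p\,x_j(y)$ is a point of $(5-4\cdot2^{-j})K$ plus $4^{-j-1}E(y)$, where $|E(y)|\le4v_j$. We take $E(y)$ to depend only on $x_j(y)$, so it has finitely many values.

Choose a maximal family of these values $E_i$ such that the sets $E_i+Q'$ are disjoint. By the symmetry of $Q'$,
$$\gamma(E_i+Q')\ge\exp(-|E_i|^2/2)\,\gamma(Q')\ge\tfrac12\exp(-8v_j^2).$$
So the family has at most $2\exp(8v_j^2)$ members. By maximality, the sets $E_i+2Q'$ cover all the values.

Hence there are a unit vector $e$, a number $0\le t\le4v_j$, and a set $\Omega\subseteq\Omega_j$ such that
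$$E(y)-te\in2Q+4D\mathbb B\quad(y\in\Omega),\qquad \ell:=-\log\gamma(\Omega)\le L_j+8v_j^2+1.\tag{12}$$
All these choices are made before $J_{j+1}$ is revealed.

*Step 4: cancelling it.* Conditionally on the past, apply Lemma 3 with $J=J_{j+1}$, the map $x_j$, and $\rho=t/w$. By (11), $\rho\le\sqrt2\eta\le1/2$ and $\ell\le\eta^2w^2$. Writing $\xi_{j+1}$ for the resulting integer, we get
$$b\le16\eta^2v_j^2+\xi_{j+1}.\tag{13}$$
Define $\Omega_{j+1}=R_{j+1}\Omega'$. For $g\in\Omega'$, put $x_{j+1}(R_{j+1}g)=R_{j+1}x$, where $y=\rho z+\bar\rho g$ and $x=x_j(y)$.

We first check (10). By (9) and (11), $|\langle y,x\rangle-w|\le2\eta w$. Since $z=\rho y+\bar\rho z'$,
$$|\langle z,x\rangle-t|\le2\eta t+C_1\sqrt b .$$
Now write
$$E(y)+\sqrt p\,Jx=\big(E(y)-te\big)+\big(t-\langle z,x\rangle\big)e+\big(\sqrt p\,Jx+\langle z,x\rangle e\big).$$
By (12), (13) and Lemma 3, the distance from this vector to $4Q$ is at most
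$$6D+2\eta t+2C_1\sqrt b\le6D+8\eta(1+C_1)v_j+2C_1\sqrt{\xi_{j+1}}\le v_{j+1},$$
where
$$v_{j+1}:=\tfrac12v_j+6D_{j+1}+2C_1\sqrt{\xi_{j+1}}.\tag{14}$$
We have $\lambda_{j+1}R_{j+1}x=\lambda_jx+4^{-j-1}Jx$ and $4^{-j-1}\cdot4Q=4\cdot2^{-j-1}K$. This proves (10) at stage $j+1$.

Next, $g=\bar\rho y-\rho z'$ and $|\langle y,x\rangle|\le2w$. So
$$|\langle g,x\rangle-\langle y,x\rangle|\le2\rho^2w+\rho C_1\sqrt b=\frac{2t^2+C_1t\sqrt b}{w}\le\frac{C(v_j^2+\xi_{j+1})}{w}.$$
Also $-\log\gamma(\Omega')\le\ell+5b\le L_j+C(v_j^2+\xi_{j+1})$. Rotations preserve inner products and $\gamma$. So (8) and (9) hold at stage $j+1$ with
$$L_{j+1}:=L_j+C_2(v_j^2+\xi_{j+1}),\tag{15}$$
for an absolute constant $C_2$.

*Step 5: the total cost.* Set $\xi_j=1$ at stages that are not reached. Lemma 3 gives $\mathbb E[\exp(\xi_j/2)\mid\text{past}]\le C$. Hence, for an absolute $C_3$, we have $\sum_{j=1}^\kappa\xi_j\le C_3\kappa$ with probability at least $1-\exp(-2\kappa)$. Assume this, and assume that the initialization succeeded.

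By (14), $v_{j+1}^2\le\frac12v_j^2+C(D_{j+1}^2+\xi_{j+1})$. Summing over the stages reached and using Lemma 2 gives $\sum_jv_j^2\le C\kappa$. By (15), every stage reached satisfies
$$L_j+8v_j^2+1\le C_4\kappa,$$
where $C_4$ is absolute and does not depend on $C_0$. For $C_0$ large, (11) therefore never fails, and we reach stage $\kappa$.

By (8), $\Omega_\kappa$ is nonempty. So some $s\in S$ satisfies
$$\lambda_\kappa\sqrt p\,Us\in5K+4^{-\kappa}\sqrt{C_4\kappa}\,\mathbb B .$$
A symmetric slab of half-width $r$ has Gaussian measure at most $r$. Since $K$ is an intersection of such slabs, $K\supseteq\exp(-\kappa)\mathbb B$. For $\kappa$ above an absolute constant, $4^{-\kappa}\sqrt{C_4\kappa}\le\exp(-\kappa)$. As $\lambda_\kappa\ge1$, we obtain $\sqrt p\,Us\in6K$.

The total failure probability is at most $3\exp(-2\kappa)\le\exp(-\kappa)$.

**Proof of Theorem 1 for odd $p$.** We have $p\ge w(S)^2\ge C_0^2\kappa$. The first bound in (5), applied to $\gamma$, gives $\gamma(\frac12\sqrt p\,\mathbb B)\le e^{-p/16}<\gamma(K)$. So there is a unit vector $\theta$ with $\frac12\sqrt p\,\theta\in K$.

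The Gaussian measure of the slices of $K$ parallel to $\theta^\perp$ is an even function of the height, and it is log-concave by Prékopa's theorem. So the central slice $K\cap\theta^\perp$ has $(p-1)$-dimensional Gaussian measure at least $e^{-\kappa}$.

Write $U=U_2U_1$, where $U_1$ is Haar and $U_2$ is independent and Haar among the maps fixing $\theta$. Let $P$ project onto $\theta^\perp$. Given $U_1$, the set $PU_1S$ has width at least $w(S)-1$. After increasing $C_0$, the even case yields, with probability at least $1-e^{-\kappa}$, an $s\in S$ with $\sqrt{p-1}\,U_2PU_1s\in6K$. Then
$$\sqrt p\,Us=\sqrt p\,U_2PU_1s+\sqrt p\,\langle U_1s,\theta\rangle\theta\in\big(6\sqrt{p/(p-1)}+2\big)K\subseteq9K.\qquad∎$$

### A.3. Proof of Corollary 1

**(A)** The claim is trivial for bounded $p_k$, so assume that $p_k$ is large. Let $c_0$ be the constant $c$ of Theorem 2, and put $\kappa=c_0p_k/16\in[1,p]$.

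For $t=\sqrt{2\log(2p/\kappa)}$,
$$\gamma([-t,t]^p)\ge(1-e^{-t^2/2})^p=(1-\kappa/(2p))^p\ge e^{-\kappa}.$$
This cube lies in the $\ell_q$ ball of radius $p^{1/q}t$. For finite $q$ we also have $\mathbb E\|g\|_q\le\sqrt q\,p^{1/q}$, so the ball of radius $2\sqrt q\,p^{1/q}$ has measure at least $1/2$. Thus, for an absolute $C'$, the set $K=\{x:\|x\|_q\le C'\sqrt p\,\Lambda_q\}$ satisfies $\gamma(K)\ge e^{-\kappa}$.

Put
$$\epsilon=\min\{r/(9C'\Lambda_q),\ c_0\sqrt{p_k}\},\qquad u=\epsilon^2/16 .$$
The assumptions on $r$ and $a$ ensure that $u$ is large and that $\epsilon\ge4\epsilon(h|k)$. Hence $\epsilon_u\le\epsilon/2$. Theorem 2 applies with our value of $\kappa$, and every $v\in T_U$ has $\|Uv\|_q\le r$. Therefore
$$\mathbb E_U\operatorname{acc}_r^{q,U}(h|k)\le5e^{-\epsilon^2/8}+e^{-\kappa}\le e^{-\epsilon^2/16}+e^{-\kappa},$$
which gives (A).

**(B)** Write $Z=Z(X,U)$. For a fixed vector $v$, standard Gaussian moment bounds give
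$$\mathbb E\|Uv\|_q^2=|v|^2\,\mathbb E\|g\|_q^2/p\le C|v|^2p^{2/q-1}\min\{q,\log(ep)\}.$$
Apply this to nearly nearest errors and use (3). We obtain
$$\mathbb EZ^2\le C\Lambda_q^2\log(e+p_k)\log(1/a).$$
Let $r_0$ be the threshold in (A), and put $r_1=\max\{r_0,\Lambda_q\sqrt{p_k}\}$. Integrating (A) gives
$$\mathbb E\min(Z,r_1)\le r_0+C\Lambda_q+C\Lambda_q\sqrt{p_k}\,e^{-cp_k}\le Cr_0 .$$
Part (A) also gives $\mathbb P(Z>r_1)\le Ce^{-cp_k}$. By the Cauchy–Schwarz inequality, $\mathbb E[Z\mathbf 1_{Z>r_1}]\le Cr_0$. Adding the two bounds proves (B). ∎

### A.4. Proof of Theorem 3

**(A)** Let $\mu$ be $\mathcal N(0,\sigma_k^2I_m)$ on the coordinate subspace $\mathbb R^m\subseteq\mathbb R^p$. Let $h$ err exactly on
$$B=\{x\in\mathbb R^m:x^1\ge\sigma_k\Phi^{-1}(1-a)\}.$$
It suffices to show that, with probability at least $0.9$,
$$\|Uv\|_q\ge c\Lambda_q|v|\quad\text{for all }v\in\mathbb R^m.\tag{16}$$
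Put $\tau=\min\{q,\log(p/m)\}$. If $\tau$ is below an absolute constant, (16) follows from $\|v\|_q\ge p^{1/q-1/2}|v|$. So assume that $\tau$, and hence $p$, is large.

Let $s=\lceil pe^{-\tau}\rceil\ge m$. Let $T$ be the set of vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/2}$. Choosing the largest Gaussian coordinate in each of $s$ blocks of size $\lfloor p/s\rfloor$ shows that $w(T)\ge c\sqrt{s\tau}$.

Let $G$ be a $p\times m$ standard Gaussian matrix. By Hölder's inequality, Gordon's inequality and (2), with probability at least $0.98$ all unit vectors $v$ satisfy
$$s^{1/2-1/q}\|Gv\|_q\ge\max_{\theta\in T}\langle\theta,Gv\rangle\ge c\sqrt{s\tau}-\sqrt m-3\ge\tfrac c2\sqrt{s\tau}.$$
Since $s^{1/q}\ge p^{1/q}/e$, this gives $\|Gv\|_q\ge cp^{1/q}\sqrt\tau$. Also $\|G\|_{\rm op}\le3\sqrt p$ with probability at least $1-e^{-p/2}$. The range of $G$ has the same law as $U\mathbb R^m$, so (16) follows.

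**(B)** *Construction.* Let $N$ be a maximal $R$-separated subset of $\mathbb R^m$. Choose a measurable map $\pi:\mathbb R^m\to N$ with $|\pi(x)-x|\le R$.

Let $\lambda$ be the law of $\min(\zeta_+,R)$, where $\zeta\sim\mathcal N(0,1)$. It satisfies $\mathrm T_2(1)$, and it has atoms of mass $1/2$ at $0$ and $\Phi(-R)$ at $R$. With $\gamma_m$ the standard Gaussian measure on $\mathbb R^m$, let $\mu$ be the image of $\gamma_m\otimes\lambda$ under
$$\Psi(x,s)=\Big(x+\frac sR(\pi(x)-x),\ s\Big)\in\mathbb R^{m+1}\subseteq\mathbb R^p .$$
Let $B=N\times\{R\}$, so that $\mu(B)=\Phi(-R)$.

The map $\Psi$ is $\sqrt2$-Lipschitz in $s$ and is an isometry on $\{s=0\}$. In particular $|\Psi(x,s)-(x,0)|\le\sqrt{m/2}$, so $\operatorname{tr}\operatorname{Cov}\mu$ lies between $cm$ and $Cm$.

*The measure $\mu$ satisfies $\mathrm T_2(C)$.* Let $\operatorname{kl}(\nu\|\mu)<\infty$. Then $W_2(\nu,\mu)<\infty$, because $\mu$ has Gaussian tails. For $\nu'=(\nu+\mu)/2$, convexity gives
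$$W_2(\nu,\nu')\le W_2(\nu,\mu)/\sqrt2,\qquad \operatorname{kl}(\nu'\|\mu)\le\operatorname{kl}(\nu\|\mu).$$
By the triangle inequality, $W_2(\nu,\mu)\le4W_2(\nu',\mu)$. So we may assume $d\nu/d\mu\ge1/2$.

Lift $\nu$ to the measure with density $(d\nu/d\mu)\circ\Psi$ with respect to $\gamma_m\otimes\lambda$. Write the lift as $f(x)\gamma_m(dx)\nu_x(ds)$, where each $\nu_x$ is a probability measure and $f\ge1/2$. With $\varphi(t)=t\log t-t+1$,
$$\operatorname{kl}(\nu\|\mu)=\int\varphi(f)\,d\gamma_m+\int\operatorname{kl}(\nu_x\|\lambda)f\,d\gamma_m .$$
Put $\lambda_x=\lambda/f(x)+(1-1/f(x))\delta_0$. This is a probability measure because $f\ge1/2$. Bounding entropy by the $\chi^2$-divergence gives $\operatorname{kl}(\lambda_x\|\lambda)\le(1-1/f(x))^2$.

We transport in two steps, measuring costs after applying $\Psi$. First move each $\nu_x$ to $\lambda_x$. By the triangle inequality through $\lambda$, the squared cost is at most
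$$8\int\big[\operatorname{kl}(\nu_x\|\lambda)+(1-1/f)^2\big]f\,d\gamma_m .$$
The resulting measure agrees with $\gamma_m\otimes\lambda$ on $\{s>0\}$. On $\{s=0\}$ it equals $(f-\frac12)\gamma_m$. Moving this part to $\frac12\gamma_m$ has squared cost at most $\int\varphi(2f-1)\,d\gamma_m$.

For $t\ge1/2$, both $(t-1)^2/t$ and $\varphi(2t-1)$ are at most $C\varphi(t)$. Hence $W_2(\nu,\mu)^2\le C\operatorname{kl}(\nu\|\mu)$.

*There are few attacks.* With probability $\Phi(R/2)$, the sample has $s\le R/2$ and so lies at distance at least $R/2$ from $B$. By a volume comparison, at most $(1+2A)^m$ points of $B$ lie within distance $AR$ of it.

Let $v$ be one of the corresponding perturbations. If $Uv\in(R/4\sqrt p)K$, then the uniform unit vector $\theta=Uv/|v|$ satisfies $2\sqrt p\,\theta\in K$. The length and direction of $g$ are independent, and $|g|\le2\sqrt p$ with probability at least $3/4$. Therefore
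$$\mathbb P(2\sqrt p\,\theta\in K)\le2\gamma(K).$$
A union bound over $v$ completes the proof. ∎
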